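\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\Large A short proof of the Loewner rank and pencil theorems for ESPIRA reconstruction of cosine sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
In this paper we give a short proof of the two theorems of Derevianko, Plonka and Razavi on which the ESPIRA method for cosine sums rests. Given exact equidistant samples of an $M$-term cosine sum with frequencies below the Nyquist bound, one splits the scaled DCT coefficients into two sets of at least $M$ elements. The resulting Loewner matrix has rank $M$, and the eigenvalues of the Loewner pencil determine the frequencies. The original proof uses rational functions and needs separate arguments for frequencies on the DCT grid. We express the DCT coefficients by Lagrange polynomials instead. Both theorems then follow from one factorization, which is valid for all admissible frequencies and all partitions, with no case distinction.
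\end{abstract}

\section{Introduction}

Let $K>0$ and $h=\frac{\pi}{K}$. Our signal model is the cosine sum
\begin{equation}\label{model}
f(t)=\sum_{j=1}^{M}\gamma_j\cos(\phi_j t)
\end{equation}
with $M\ge 1$ nonzero real coefficients $\gamma_j$ and distinct frequencies $\phi_j\in[0,K)$. The numbers $b_j\coloneqq\cos(\phi_jh)$ are then distinct, too, and determine the frequencies.

The ESPIRA method (Estimation of Signal Parameters by Iterative Rational Approximation) of Derevianko, Plonka and Razavi \cite{DPR} starts from the discrete cosine transform of type II (DCT-II) of $N$ samples. For $k\in I\coloneqq\{0,\ldots,N-1\}$ let
\begin{equation}\label{data}
\hat f_k\coloneqq\sum_{n=0}^{N-1}f\big((n+\tfrac12)h\big)\cos\big((n+\tfrac12)\tfrac{\pi k}{N}\big),
\qquad
g_k\coloneqq\frac{(-1)^k\hat f_k}{\cos\frac{\pi k}{2N}},
\qquad
z_k\coloneqq\cos\tfrac{\pi k}{N}.
\end{equation}
Each partition $I=S\cup\Gamma$ into two nonempty sets gives the Loewner matrices
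\begin{equation}\label{loewner}
\mathbf L^{(0)}\coloneqq\Big(\frac{g_\ell-g_k}{z_\ell-z_k}\Big)_{\ell\in\Gamma,\,k\in S},
\qquad
\mathbf L^{(1)}\coloneqq\Big(\frac{z_\ell\, g_\ell-z_k\, g_k}{z_\ell-z_k}\Big)_{\ell\in\Gamma,\,k\in S}.
\end{equation}
To justify the method for exact data, one has to answer two questions.
\begin{enumerate}
\item Why does $\mathbf L^{(0)}$ have rank $M$ whenever $|S|\ge M$ and $|\Gamma|\ge M$?
\item Why are $b_1,\ldots,b_M$ the eigenvalues of the pencil $z\mathbf L^{(0)}-\mathbf L^{(1)}$ if $|S|=M\le|\Gamma|$?
\end{enumerate}

For $N>2M$, these two assertions are Theorems 3.2 and 3.5 in \cite{DPR}. Let us call $\phi_j$ a \emph{grid frequency} if $\phi_j\in\frac{\pi}{hN}\mathbb Z$, that is, if $b_j$ is one of the nodes $z_k$. In the absence of grid frequencies, the $g_k$ are values of a rational function with poles $b_j$. One can then factorize \eqref{loewner} by Cauchy matrices, as is familiar from rational interpolation, see \cite{AA86} and \cite[Lemma 3.1]{ZGA}. A grid frequency makes these Cauchy matrices undefined. For this reason, the proof in \cite{DPR} splits $f$ into two parts, computes the DCT of the grid part in three further cases, and studies the resulting rank-one perturbations of the Loewner matrices. This is carried out when all affected indices lie in $\Gamma$, and the other placements are stated to be similar. A block matrix argument for the analogous difficulty with Fourier coefficients is found in \cite{PPD}.

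The earlier work closest to ours is Fiedler's correspondence between Hankel and Loewner matrices \cite{Fie}. Derevianko, Plonka and Petz \cite[Section 4]{DPP} applied it to the discrete Fourier transform of an exponential sum and so deduced the rank of the Loewner matrix, grid frequencies included, from that of the Hankel matrix of samples. Their result concerns nodes on the unit circle and does not cover the matrices \eqref{loewner}. For cosine sums, the sample matrices of rank $M$ are Toeplitz$+$Hankel matrices, see \cite[Section 2]{DPR} and the recent paper \cite{CL}.

Our aim is to answer both questions by one elementary argument, which needs neither rational functions nor an auxiliary matrix of samples. In Section \ref{sec:dct} we find the DCT of a cosine by counting the zeros of a polynomial. In Section \ref{sec:main} we insert the result into \eqref{loewner} and read off the rank and the eigenvalues. These two subsections contain the complete proof, which also admits $N=2M$. In Section \ref{sec:cons} we draw two consequences for exact data, namely the form of the AAA approximant after $M+1$ steps if $N>2M$, and the unique recovery of $f$ from $2M$ samples if $M$ is known.

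Throughout the paper, for $A\subseteq I$ and $k\in A$ we write
\begin{equation}\label{omega}
\omega_{A,k}(x)\coloneqq\prod_{m\in A\setminus\{k\}}(x-z_m),
\qquad
\mathbf P_A\coloneqq\big(\omega_{A,k}(b_j)\big)_{k\in A,\ j=1,\ldots,M}.
\end{equation}
The nodes $z_m$ are distinct. Hence the $\omega_{A,k}$, $k\in A$, are nonzero multiples of the Lagrange polynomials for the nodes indexed by $A$, and they form a basis of the polynomials of degree less than $|A|$.

\section{Loewner matrices for cosine sums}

\subsection{Polynomial structure of the DCT coefficients}\label{sec:dct}

We will use the orthogonality of the DCT-II,
\begin{equation}\label{orth}
\sum_{n=0}^{N-1}\cos\big((n+\tfrac12)\tfrac{\pi m}{N}\big)\cos\big((n+\tfrac12)\tfrac{\pi k}{N}\big)=0,
\qquad k,m\in I,\ k\ne m.
\end{equation}
This standard relation follows by writing each product as a sum of two cosines and applying the telescoping identity $2\sin x\sum_{n=0}^{N-1}\cos((2n+1)x)=\sin(2Nx)$ at $x=\frac{\pi(k\pm m)}{2N}$.

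\begin{lemma}\label{lem}
For $f$ in \eqref{model}, the data \eqref{data} satisfy
\begin{equation}\label{key}
g_k=\sum_{j=1}^{M}c_j\,\omega_{I,k}(b_j),\quad k\in I,
\qquad\text{where}\quad
c_j\coloneqq 2^{N-1}\gamma_j\cos\tfrac{\phi_jh}{2}\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
The functions $u_n(\theta)\coloneqq\cos((n+\frac12)\theta)$ satisfy $u_{-1}=u_0$ and $u_{n+1}=2\cos\theta\,u_n-u_{n-1}$. By induction, for $n\ge0$ the function $u_n$ is $\cos\frac\theta2$ times a polynomial in $\cos\theta$ of degree $n$ with leading coefficient $2^n$. For fixed $k\in I$ we therefore have
\[
\sum_{n=0}^{N-1}u_n(\theta)\,u_n\big(\tfrac{\pi k}{N}\big)=\cos\tfrac\theta2\;Q(\cos\theta),
\]
where $Q$ is a polynomial of degree $N-1$ with leading coefficient
\[
\lambda=2^{N-1}u_{N-1}\big(\tfrac{\pi k}{N}\big)=2^{N-1}(-1)^k\cos\tfrac{\pi k}{2N}.
\]
Since $\cos\frac\theta2>0$ on $[0,\pi)$, we have $c_j\neq 0$, and \eqref{orth} shows that $Q$ vanishes at the $N-1$ nodes $z_m$, $m\ne k$. Thus $Q=\lambda\,\omega_{I,k}$, and $\hat f_k=\sum_{j=1}^M\gamma_j\cos\frac{\phi_jh}{2}\,Q(b_j)$ becomes \eqref{key}.
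\end{proof}

\subsection{Rank and eigenvalues}\label{sec:main}

The following theorem contains Theorems 3.2 and 3.5 of \cite{DPR}.

\begin{theorem}\label{main}
Let $f$ be a cosine sum as in \eqref{model}, and let $\mathbf L^{(0)}$, $\mathbf L^{(1)}$ be the matrices \eqref{loewner} for any partition $I=S\cup\Gamma$ into nonempty sets. Then
\begin{equation}\label{fact}
\mathbf L^{(0)}=\mathbf P_\Gamma\,\diag(c_j)_{j=1}^M\,\mathbf P_S^T,
\qquad
\mathbf L^{(1)}=\mathbf P_\Gamma\,\diag(c_jb_j)_{j=1}^M\,\mathbf P_S^T .
\end{equation}
If $|S|\ge M$ and $|\Gamma|\ge M$, then $\rank\mathbf L^{(0)}=M$, and for $z\in\mathbb C$,
\begin{equation}\label{pencil}
\rank\big(z\mathbf L^{(0)}-\mathbf L^{(1)}\big)=
\begin{cases}
M-1,& z\in\{b_1,\ldots,b_M\},\\
M,&\text{otherwise}.
\end{cases}
\end{equation}
In particular, for $|S|=M\le|\Gamma|$ the eigenvalues of the pencil, i.e., the numbers $z$ for which it has a nontrivial kernel, are exactly $\cos(\phi_jh)$, $j=1,\ldots,M$.
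\end{theorem}

\begin{proof}
1. Let $\ell\in\Gamma$, $k\in S$ and $v\coloneqq\omega_{\Gamma,\ell}\,\omega_{S,k}$. As $S$ and $\Gamma$ partition $I$, we have $\omega_{I,\ell}(x)=(x-z_k)\,v(x)$ and $\omega_{I,k}(x)=(x-z_\ell)\,v(x)$. Hence
\[
\frac{\omega_{I,\ell}(x)-\omega_{I,k}(x)}{z_\ell-z_k}=v(x),
\qquad
\frac{z_\ell\,\omega_{I,\ell}(x)-z_k\,\omega_{I,k}(x)}{z_\ell-z_k}=x\,v(x).
\]
We put $x=b_j$, multiply by $c_j$ and sum over $j$. By Lemma \ref{lem}, this gives the $(\ell,k)$ entries of the two identities \eqref{fact}.

2. Let $A\subseteq I$ with $|A|\ge M$. The row space of $\mathbf P_A$ consists of the vectors $(q(b_j))_{j=1}^M$, where $q$ runs through the polynomials of degree less than $|A|$. By interpolation at the distinct points $b_j$, this is all of $\mathbb R^M$, so $\mathbf P_A$ has full column rank. For $|S|,|\Gamma|\ge M$ it follows that $\mathbf P_\Gamma$ has a left inverse and $\mathbf P_S^T$ has a right inverse. By \eqref{fact}, the matrices $\mathbf L^{(0)}$ and $z\mathbf L^{(0)}-\mathbf L^{(1)}$ then have the same ranks as $\diag(c_j)_{j=1}^M$ and $\diag(c_j(z-b_j))_{j=1}^M$, respectively. Since all $c_j$ are nonzero and the $b_j$ are distinct, the assertions follow.
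\end{proof}

\begin{remark}
1. The matrices $\mathbf P_A$ show why no case distinction occurs. If $b_j$ is not a node indexed by $A$, then the $j$-th column of $\mathbf P_A$ is a nonzero multiple of the Cauchy column $\big(\frac1{z_k-b_j}\big)_{k\in A}$. If it is such a node, the column is a nonzero multiple of a unit vector. These are the two kinds of vectors that are handled separately in \cite{DPR}.

2. The ingredients of the proof are classical. The polynomials in the proof of Lemma \ref{lem} are the Chebyshev polynomials of the third kind, whose connection with the DCT-II is well known, see \cite{PM}. The identity $Q=\lambda\,\omega_{I,k}$ is a form of their Christoffel--Darboux formula \cite[Section 3.2]{Sze}. If one expands the $\omega_{A,k}$ in monomials, the first identity in \eqref{fact} turns into Fiedler's correspondence \cite{Fie} for the Hankel matrix with entries $\sum_j c_jb_j^{m+n}$. Our contribution is the observation that the scaled DCT data have the form \eqref{key}, from which the factorization can be read off directly.
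\end{remark}

\section{Consequences for exact input data}\label{sec:cons}

\subsection{The AAA approximant}

In its $J$-th step, the AAA algorithm \cite{NST} has selected a partition with $|S|=J$. It computes a unit vector $\mathbf w=(w_k)_{k\in S}$ minimizing $\|\mathbf L^{(0)}\mathbf w\|_2$ and forms
\begin{equation}\label{bary}
\tilde r(z)\coloneqq\sum_{k\in S}\frac{w_k\,g_k}{z-z_k}\Big/\sum_{k\in S}\frac{w_k}{z-z_k}
=\frac{\sum_{k\in S}w_k\,g_k\,\omega_{S,k}(z)}{\sum_{k\in S}w_k\,\omega_{S,k}(z)} .
\end{equation}
This function does not depend on the scaling of $\mathbf w$.

We number the frequencies so that the grid frequencies are those with $j>M_1$, where $0\le M_1\le M$. Let $g_k^{(1)}$ be the data \eqref{data} of the partial sum $\sum_{j=1}^{M_1}\gamma_j\cos(\phi_jt)$, and put
\[
p(z)\coloneqq\prod_{j=1}^M(z-b_j),
\qquad
r(z)\coloneqq\sum_{j=1}^{M_1}\frac{a_j}{z-b_j},
\qquad
a_j\coloneqq-c_j\prod_{m\in I}(b_j-z_m).
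\]
Here $a_j\ne0$ for $j\le M_1$, so $r$ is of type $(M_1-1,M_1)$ with exactly $M_1$ poles, and $r=0$ if $M_1=0$. Lemma \ref{lem} gives
\begin{equation}\label{interp}
r(z_k)=\sum_{j=1}^{M_1}c_j\,\omega_{I,k}(b_j)=g_k^{(1)},\qquad k\in I.
\end{equation}

\begin{corollary}\label{aaa}
Let $f$ be as in \eqref{model}, let $N>2M$, and let $I=S\cup\Gamma$ be a partition. If $1\le|S|\le M$, then $\mathbf L^{(0)}$ has trivial kernel. If $|S|=M+1$, then its kernel is spanned by the vector with components
\begin{equation}\label{weights}
w_k=\frac{p(z_k)}{\omega_{S,k}(z_k)},\qquad k\in S,
\end{equation}
and for these weights $\tilde r=r$ as rational functions.
\end{corollary}

\begin{proof}
In both cases $|\Gamma|\ge M$, so $\mathbf P_\Gamma$ has full column rank. By \eqref{fact}, $\mathbf L^{(0)}\mathbf w=\mathbf 0$ is equivalent to $\mathbf P_S^T\mathbf w=\mathbf 0$. This says that the polynomial $q=\sum_{k\in S}w_k\,\omega_{S,k}$ of degree less than $|S|$ vanishes at $b_1,\ldots,b_M$. For $|S|\le M$ it forces $q=0$ and $\mathbf w=\mathbf 0$. For $|S|=M+1$ it means that $q$ is a constant multiple of $p$, and $q=p$ corresponds to \eqref{weights} by Lagrange's formula.

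By \eqref{key} and \eqref{interp}, the difference $g_k-r(z_k)=\sum_{j>M_1}c_j\,\omega_{I,k}(b_j)$ vanishes unless $z_k$ is one of the $b_j$. Thus $p(z_k)\,g_k=p(z_k)\,r(z_k)$ for all $k\in I$. Since $pr$ is a polynomial of degree less than $M$, Lagrange's formula yields $\sum_{k\in S}w_k\,g_k\,\omega_{S,k}=pr$. Hence $\tilde r=pr/p=r$.
\end{proof}

\begin{remark}
In exact arithmetic and for $N>2M$, the minimum of $\|\mathbf L^{(0)}\mathbf w\|_2$ thus vanishes for the first time in step $M+1$, however the indices are selected. That step produces the rational function described in Corollaries 3.3 and 3.4 of \cite{DPR}. Without grid frequencies it interpolates all values $g_k$. If $b_j=z_k$, then $g_k-r(z_k)=c_j\,\omega_{I,k}(z_k)\ne0$. In the presence of grid frequencies, our statement therefore concerns the stopping test $\mathbf L^{(0)}\mathbf w=\mathbf 0$, and not a test of the pointwise error.
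\end{remark}

\subsection{Recovery from the minimal number of samples}

Since Theorem \ref{main} admits $N=2M$, it also gives the uniqueness result \cite[Theorem 2.1]{DPR}, which is obtained there by Prony's method.

\begin{corollary}
If $M$ is known, then $f$ in \eqref{model} is uniquely determined by the samples $f((n+\frac12)h)$, $n=0,\ldots,2M-1$.
\end{corollary}

\begin{proof}
Take $N=2M$ and any partition with $|S|=|\Gamma|=M$. By Theorem \ref{main}, the samples determine the $b_j$, and hence the frequencies $\phi_j=h^{-1}\arccos b_j$. The linear system \eqref{key} for the $c_j$ has the matrix $\mathbf P_I$ of full column rank. It therefore determines the $c_j$, and with them the $\gamma_j$.
\end{proof}

\section{Conclusions}

We have shown that for exact samples of a cosine sum \eqref{model}, the scaled DCT-II coefficients are linear combinations of values of Lagrange polynomials at the points $\cos(\phi_jh)$. This representation has no denominators and so remains valid for frequencies on the DCT grid. It leads to one factorization of the Loewner pencil, which gives the rank and the eigenvalues whenever both index sets have at least $M$ elements. The argument is algebraic and makes no assertion about noisy data or numerical stability.

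\end{document}
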